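\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[top=3cm,bottom=3cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\dd}{\,\mathrm d}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}

\title{Capacity constrained verification without commitment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A principal assigns $m$ identical objects, without transfers, among $n$ agents whose private types are independent and identically distributed. After one round of simultaneous messages she can verify $k$ agents, but she cannot commit to whom she verifies or selects. If $k=m$, the first best is an equilibrium outcome. If $k<m$, no equilibrium attains the commitment payoff, and we find the limit of her best equilibrium payoff as $n$ grows. She attains it by listening to only $k$ agents, each of whom applies if he is above average or very bad, and withdraws otherwise. With uniform types the limit is $m/2+5k/32$, against $m/2+k/2$ with commitment, and an additional object can make her worse off. If $k<m$, $n$ is large, and the agents use a common strategy, communication is worth exactly nothing. Giving away $m-k$ objects before anyone speaks restores the commitment payoff in the limit.

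\medskip
\noindent\textit{Keywords}: Verification; Allocations; Commitment; Cheap Talk

\noindent\textit{JEL classification}: D82, D83
\end{abstract}

\newpage

\section{Introduction}

We study a principal who has more objects to give away than she has audits, and who cannot commit to how she uses either. The environment is that of \citet{EK24}. There are $n$ agents, $m$ identical objects and no transfers. Each agent wants an object and privately knows what assigning it to him is worth to the principal, and she can learn this value for at most $k$ agents. Erlanson and Kleiner find the optimal mechanism under commitment. We ask how much of its value survives when the principal acts optimally on whatever she has learned.

Consider their example of an agency that awards work permits and has a fixed team to review files. The optimal mechanism awards some permits on merit and the others by lottery. The team spends its time confirming reports that the agency already believes, and the lottery passes over applicants whom the agency believes to be better than its winners. Once the reports are in, the agency would like to use this information. One might expect the resulting loss to be small when almost every winner can be audited. Audits are free up to capacity, and with $k=m$ the first best is indeed an equilibrium outcome.

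\medskip

We find that, when there are many applicants, a single missing audit changes the outcome completely. Let $\mu$ be the mean type and let $v=\E(t-\mu)^+$. A principal who ignores all messages and audits $k$ agents at random earns $m\mu+kv$. For fixed $k<m$, her best equilibrium payoff converges, as $n$ grows, to
\[
m\mu+kv(1+\omega),
\]
where $\omega\in(0,1)$ is an explicit constant that depends only on the type distribution. Thus communication less than doubles the value of an audit. The limit is attained by a \emph{shortlist equilibrium}, in which the principal listens to $k$ agents and ignores the rest. A shortlisted agent applies if he is above average or very bad. If he is mediocre he withdraws, and this frees an audit for someone else. With uniform types, $10$ objects and $9$ audits, the limit is about $6.41$. It is $9.5$ with commitment. Without commitment it is $10$ if a tenth audit is added, and $9$ if the tenth object is taken away.

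The upper bound covers all equilibria, including asymmetric and mixed ones, and it allows each audit to depend on the results of earlier ones. It also allows $m$ and $k$ to grow: it holds up to an error $o(m)$ whenever $n(m-k)/m^2\to\infty$. We prove two exact results for finite $n$ as well. For all $k<m<n$, no equilibrium attains the commitment payoff. If $n$ is large and all agents use the same strategy, the principal earns exactly what she would earn without communication.

To see why the last audit matters so much, note that when $k<m$ somebody wins without being audited. Low types go wherever this is most likely, so in a large market the unaudited winners are no better than average. This has three consequences. First, the principal will not reject an audited agent who turns out to be above average, whatever he claimed. Second, at most $k$ agents can be listened to, since otherwise more than $k$ of them would sometimes look good, and one would win unaudited. Third, she can always gain about $v$ by auditing a stranger. She therefore audits an applicant only if he is sufficiently likely to be bad, which is why the worst types must apply.

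Methodologically, we cannot restrict attention to truthful reports. We work instead with the distribution of the principal's posterior beliefs. The main difficulty is that an individual agent may be audited with probability of order $1/n$, so that small errors in his incentives cannot be ignored. We bound these errors in the aggregate, using deviations in which the principal simulates the result of an audit or acts as though it had been different.

\subsection{Related Literature}

Allocation with verification and without transfers goes back to \citet{BDL14}. The hard limit on audits, and the commitment benchmark that we use, are due to \citet{EK24}. \citet{Taori26} lets the agents in that model arrive sequentially, and \citet{HuLi26} study costly verification with objects of different qualities. All of these papers assume commitment. In Taori's model it is optimal to assign the objects in excess of the number of checks without verification. The remedy in our Proposition~\ref{prop:first} has the same form.

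In several models of evidence, commitment has no value. \citet{GR04} show this for a listener who can check one of two aspects of a single speaker's information. \citet{HKP17} and \citet{BDL19} show it for classes of disclosure games, the latter with many agents. When audits are costly, commitment does matter, because the principal will not pay to confirm a report that she believes; see \citet{Khalil97} and the discussion in \citet{EK20}. Our audits are free, and commitment has no value when $k=m$. It acquires value because one audit is missing.

The closest work without commitment has a single sender. \citet{BKS18} study cheap talk to a receiver who can investigate at a cost, and in \citet{BallGao19} the sender's message directs the receiver's limited checks. \citet{ST22} show that, with costly lie detection, the receiver's best equilibrium has three intervals: the bottom types mimic the top types, and the middle types make a claim that is not inspected. The strategy of our shortlisted agents has a similar shape, and we do not claim that shape as new. In our model the cost of an audit and the standard for acceptance both arise from competition among many senders. To our knowledge, the bound on the number of agents who communicate, the best equilibrium payoff, and the jump at $k=m$ are new.

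\bigskip

Section~\ref{sec:model} describes the game and the commitment benchmark. Section~\ref{sec:results} states the results. Section~\ref{sec:why} outlines the proof of the upper bound, and Section~\ref{sec:con} concludes. Complete proofs are in the appendix.

\section{Model and preliminaries}\label{sec:model}

There are $n$ agents, $m$ objects and $k$ audits, with $1\le k\le m<n$. The types $t_1,\dots,t_n$ are independent draws from a distribution $F$ with a strictly positive density on $[0,1]$ and mean $\mu$. Each agent knows his own type and maximizes his probability of winning an object. The principal maximizes the expected sum of the winners' types.

The game has three stages. First, each agent $i$ sends a message $s_i\in[0,1]$, and the messages are simultaneous. Second, the principal audits up to $k$ agents, one at a time, and each audit reveals the agent's type.\footnote{The results also hold if she must choose all audits at once. In the proofs, the history $h$ then consists of the messages and the audited set, and the deviation in Lemma~\ref{lem:downside} can be carried out with simultaneous audits.} Third, she assigns the objects to $m$ different agents. Since types are nonnegative, she would have no reason to keep an object. Strategies are measurable and may be mixed.

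\begin{definition}
An \emph{equilibrium} is a strategy profile, together with a version $F_i(\cdot\mid s_i)$ of the conditional distribution of $t_i$ given $s_i$ for each $i$, such that:
\begin{enumerate}[(i),nosep]
\item at every history, the principal knows the types of the audited agents and believes that the other types are independent with distributions $F_i(\cdot\mid s_i)$;
\item at every history, her continuation strategy is optimal given these beliefs;
\item every type of every agent randomizes only over optimal messages.
\end{enumerate}
\end{definition}

Fix an equilibrium and let $V$ be the principal's payoff. Write $X_i=\E[t_i\mid s_i]$. These variables are independent and have mean $\mu$. The principal's final \emph{estimate} of agent $i$ is $Y_i=t_i$ if he is audited and $Y_i=X_i$ otherwise. The winners are $m$ agents with the highest estimates.

\paragraph{Interim probabilities}
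Suppose that agent $i$ sends $s$ and everyone else follows the equilibrium. Let $A_i(s)$ be the probability that he is audited, and let $B_i(s)$ be the probability that he wins without being audited. Neither depends on his type. Let $u_i(s,t)$ be the probability that he wins if his type is $t$, so that
\[
B_i(s)\le u_i(s,t)\le B_i(s)+A_i(s).
\]
Define $P_i(t)=\max_s u_i(s,t)$ and $\varphi_i=\sup_s B_i(s)$. Inside an expectation, $A_i$ and $B_i$ stand for $A_i(s_i)$ and $B_i(s_i)$. As under commitment, $\varphi_i$ is a guarantee that every type can secure.

\begin{lemma}\label{lem:basic}
In every equilibrium:
\begin{enumerate}[(i),nosep]
\item each $P_i$ is nondecreasing and $P_i\ge\varphi_i$;
\item $m-k\le\sum_i\varphi_i\le m$, and $\sum_iP_i(\tau)\le m/(1-F(\tau))$ for all $\tau<1$;
\item at least $m-k$ unaudited agents win, and each of them has an $X_i$ at least as high as that of every unaudited loser.
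\end{enumerate}
\end{lemma}

\paragraph{The commitment benchmark}
Let $k<m$, and let $N_t$ be the number of agents with a type above $t$. Define
\begin{equation}\label{eq:c}
c_\varphi(t)=\min\Big\{\E\min\{N_t,m\},\ \ m-n\varphi F(t),\ \ \E\min\{N_t,k\}+n\varphi\big(1-F(t)\big)\Big\}.
\end{equation}
\citet[Theorem 1 and Section 3.1]{EK24} show that the optimal payoff under commitment is
\begin{equation}\label{eq:VC}
V^C=\max_{\varphi\in[(m-k)/n,\;m/n]}\ \int_0^1c_\varphi(t)\dd t .
\end{equation}
This is the only result of theirs that we use.

\section{Optimal equilibrium}\label{sec:results}

We first determine when commitment has value. We then define the shortlist equilibrium and show that it is optimal in large markets.

\subsection{When commitment matters}

\begin{proposition}\label{prop:full}
If $k=m$, there is an equilibrium in which the $m$ highest types win.
\end{proposition}

In this equilibrium the agents report truthfully and the principal audits the $m$ highest reports. She never punishes a liar. She treats him according to his true type, which is enough to make lying useless. The construction needs an audit for every winner, and with fewer audits she does lose from her lack of commitment.

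\begin{proposition}\label{prop:value}
If $1\le k<m<n$, every equilibrium satisfies $V<V^C$.
\end{proposition}

The reason is that the optimal mechanism has an interval of types on which the audit constraint binds. To direct her audits as that mechanism does, the principal must learn the exact types in this interval from the messages. She then allocates efficiently among them, which the optimal mechanism does not do.

\subsection{Finding the best equilibrium}

Let
\[
v=\E(t-\mu)^+=\E(\mu-t)^+ .
\]
This is the value of auditing an agent about whom nothing is known, when average agents are available to replace him. Define $\theta\in(0,\mu)$ and $\omega$ by
\begin{equation}\label{eq:theta}
\E[\,t\mid\theta<t<\mu\,]=\mu-v,\qquad \omega=F(\mu)-F(\theta).
\end{equation}
There is exactly one such $\theta$, and $\theta<\mu-v$. Indeed, the function $x\mapsto\int_x^\mu(\mu-v-t)\dd F(t)$ equals $v(1-F(\mu))>0$ at $x=0$, decreases strictly up to $\mu-v$, and then increases strictly to $0$ at $x=\mu$.

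\begin{definition}
Let $k<m$ and $n\ge m+2k$. In the \emph{shortlist profile}, each of the agents $1,\dots,k$ sends the message ``withdraw'' if his type is in $(\theta,\mu)$ and the message ``apply'' otherwise. The other agents are \emph{silent}: they send a fixed message and are ignored. The principal audits all who apply and spends her remaining audits on silent agents. Every audited agent with a type of at least $\mu$ wins, and the remaining objects go to unaudited silent agents.
\end{definition}

The cutoff $\theta$ is chosen so that auditing an applicant is exactly as valuable as auditing a silent agent. Types below $\mu$ lose after either message, so they are willing to sort in this way.

\begin{theorem}\label{thm:main}
Let $1\le k<m$.
\begin{enumerate}[(i)]
\item If $n\ge m+2k$, the shortlist profile can be completed to an equilibrium, and its payoff is $m\mu+kv(1+\omega)$.
\item For every $\varepsilon>0$ there is a constant $C$, depending only on $F$ and $\varepsilon$, with the following property. If $n\ge Cm^2/(m-k)$, then in every equilibrium
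\[
V\le m\mu+kv(1+\omega)+\varepsilon m,
\]
and at most $k$ agents satisfy $\E|X_i-\mu|>\varepsilon$.
\end{enumerate}
\end{theorem}

When $k/m$ is bounded away from one, the condition in (ii) asks only for sufficiently many agents per object. When $k=m-1$, it asks for $n\ge Cm^2$.

The shortlist treats identical agents differently. Under commitment, symmetric mechanisms are optimal. Without commitment, asymmetry is necessary for any gain from communication in a large market.

\begin{theorem}\label{thm:sym}
There is a constant $C$, depending only on $F$, with the following property. Let $1\le k<m$ and $n\ge Cm^4/(m-k)^3$. In every equilibrium in which all agents use the same strategy, $X_i=\mu$ almost surely for every $i$, and
\[
V=m\mu+kv .
\]
\end{theorem}

There is no error term here. The principal earns exactly what she would earn by auditing $k$ agents at random.

\subsection{The last audit and the order of the stages}

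Theorem~\ref{thm:main} and Proposition~\ref{prop:full} give the following limit.

\begin{corollary}\label{cor:limit}
Fix $1\le k\le m$. As $n\to\infty$, the supremum of the principal's equilibrium payoffs converges to $m\mu+kv(1+\omega)$ if $k<m$, and to $m$ if $k=m$.
\end{corollary}

In the limit, each of the first $m-1$ audits is worth $v(1+\omega)$. This is less than $1-\mu$, because $v<(1-\mu)(1-F(\mu))$ and $\omega<F(\mu)$. The last audit is worth $v(1+\omega)+m\,[1-\mu-v(1+\omega)]$, which grows linearly with the number of objects. Moreover, a principal with $k$ audits is better off with $k$ objects than with $m>k$ objects whenever $k>m\mu+kv(1+\omega)$, although every assignment has a positive value to her.

This suggests a remedy. The optimal mechanism under commitment can be described as a merit stage followed by a lottery. A principal who cannot commit to a rule may still be able to run the lottery first.

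\begin{proposition}\label{prop:first}
Let $k<m$. Suppose that the principal irrevocably assigns $m-k$ objects at random before any message is sent. The remaining game has an equilibrium in which the $k$ highest of the remaining types win. As $n/m\to\infty$, both her total payoff in this equilibrium and $V^C$ equal $m\mu+k(1-\mu)-o(k)$.
\end{proposition}

\begin{example}
Let types be uniform. Then $\mu=1/2$ and $v=1/8$, and \eqref{eq:theta} reads $(\theta+1/2)/2=3/8$. Hence $\theta=\omega=1/4$, and a shortlisted agent withdraws if his type is between $1/4$ and $1/2$. For fixed $k<m$ and $n\to\infty$, the payoffs are as follows.
\begin{center}
\begin{tabular}{lcc}
 & limit payoff & $m=10,\ k=9$\\ \hline
no communication, or a common strategy & $m/2+k/8$ & $6.125$\\
best equilibrium & $m/2+5k/32$ & $6.406$\\
commitment, or lottery first & $m/2+k/2$ & $9.5$\\
best equilibrium with $k$ objects & $k$ & $9$\\
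best equilibrium with $m$ audits & $m$ & $10$
\end{tabular}
\end{center}
\end{example}

\section{Why a shortlist equilibrium is optimal}\label{sec:why}

We now outline the proof of Theorem~\ref{thm:main}(ii). Let $k<m$ and define
\[
d=m-k,\qquad r=\frac{nd}{m^2},\qquad \kappa=\frac{m\sqrt r}{n}=\frac{d}{m\sqrt r},\qquad \nu=\mu-\kappa,\qquad \zeta=2e^{-m\sqrt r/16}.
\]
``For large $r$'' means that $r$ exceeds a threshold that depends only on $F$ and on the numbers $\eta$ or $\delta$ fixed in the statement. The constants in $O(\cdot)$ depend on the same data. In particular, all bounds are uniform over $n$, $m$, $k$ and over equilibria. Define the \emph{upside} and the \emph{downside} of agent $i$ by
\[
G_i=\E[(t_i-\mu)^+\mid s_i],\qquad L_i=\E[(\mu-t_i)^+\mid s_i].
\]
Both have mean $v$, and $G_i-L_i=X_i-\mu$.

Whatever the agents say, many of them are very likely to have $X_i\ge\nu$. A type below $\nu$ therefore has almost no chance once he is audited, and he looks for the highest probability of winning unaudited. Let
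\[
D=\sum_{i\text{ wins unaudited}}(X_i-\nu)^+ .
\]
The first lemma says that unaudited winners are barely better than average.

\begin{lemma}\label{lem:average}
For large $r$:
\begin{enumerate}[(i),nosep]
\item $B_i(s)\ge\varphi_i-\zeta$ for almost every message $s$ after which $t_i<\nu$ has positive probability;
\item if $\varphi_i>2\zeta$, then $X_i\ge\nu$ almost surely;
\item $\E D=O(d/\sqrt r)$.
\end{enumerate}
\end{lemma}

By part (ii), an agent whose messages substantially move $X_i$ must almost never win unaudited. This is impossible for $k+1$ agents at once.

\begin{lemma}\label{lem:few}
Fix $\delta\in(0,1)$. For large $r$, at most $k$ agents satisfy $\E(X_i-\mu)^+>\delta$.
\end{lemma}

The next lemma comes from the principal's incentives. If an agent has a small downside, she would rather accept him unaudited and audit someone else.

\begin{lemma}\label{lem:downside}
Fix $\eta>0$. For large $r$, $\sum_i\E\big[A_i\1\{L_i<v-\eta\}\big]=O(m/\sqrt r)$.
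\end{lemma}

An audited agent who is above average can hardly be rejected. All such types therefore seek an audit, and none of them can be audited much more often than another.

\begin{lemma}\label{lem:flat}
Fix $\eta\in(0,1-\mu)$. Let $\tau=\mu+\eta$ and $\beta_i=P_i(\tau)-\varphi_i\in[0,1]$. For large $r$:
\begin{enumerate}[(i),nosep]
\item $A_i(s_i)\ge\beta_i$ almost surely on the event $\{t_i\ge\tau\}$;
\item $\sum_i\E(A_i-\beta_i)^+=O(m/\sqrt r)$.
\end{enumerate}
\end{lemma}

Up to small errors, agent $i$ thus contributes at most $\beta_iv$ to the principal's gain over $m\mu$. If his messages do not move $X_i$, he uses $\beta_i$ audits in expectation. If they do, he can use fewer by withdrawing, but Lemma~\ref{lem:downside} limits the saving to $\omega$. By Lemma~\ref{lem:few}, at most $k$ agents provide such a saving. Hence $\sum_i\beta_i$ is at most about $k+k\omega$, which is the bound in Theorem~\ref{thm:main}.

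\section{Conclusion}\label{sec:con}

We have asked what limited verification achieves when the principal cannot commit. With an audit for every object, she can obtain the first best. With fewer audits and many agents, she can do essentially no better than to listen to $k$ agents and let the mediocre ones withdraw. In large markets the loss can be avoided by assigning, before any communication, the objects for which there is no audit.

Several questions remain open. Our upper bound is asymptotic, and we do not know the best equilibrium for a given $n$, or when $n$ is only a multiple of $m$ and $k/m$ tends to one. We have also allowed only one round of simultaneous messages. A principal who interviews agents one after another can stop before she has too many good candidates, so the argument for Lemma~\ref{lem:few} does not apply to her. Finally, our audits reveal the type. An audit that only confirms or refutes a claim would make punishments easier to sustain, and a principal who cannot commit may prefer it.

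\newpage
\appendix
\section{Appendix}

We use the Chernoff bound in the following form: if $Z$ is a sum of independent indicators and $\E Z=\lambda$, then $\Prob(Z\le\lambda/2)\le e^{-\lambda/8}$. We write $a_i$ for the indicator that agent $i$ is audited. Given $s_i$, it is independent of $t_i$.

\subsection{Basic properties of equilibria}

Let $h$ be a history at which the principal has just selected $i$ for an audit and has not yet seen the result. Let $w_h(t)$ be the probability that $i$ wins if the result is $t$. Then
\begin{equation}\label{eq:u}
u_i(s,t)=B_i(s)+\E[a_i\,w_h(t)\mid s_i=s],
\end{equation}
where $h$ is the random history at which $i$ is selected. The result of this audit does not affect her beliefs about the other agents. After seeing $t$, she can therefore continue as though she had seen any other type $t'$.

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Neither imitation, of $t'$ after $t$ or of $t$ after $t'$, is profitable. Adding the two inequalities gives $(t-t')(w_h(t)-w_h(t'))\ge0$. By \eqref{eq:u}, $u_i(s,\cdot)$ is nondecreasing and at least $B_i(s)$, which gives (i). Part (iii) holds because at most $k$ of the $m$ winners are audited and the winners have the highest estimates. It implies $\sum_i\varphi_i\ge\sum_i\E B_i\ge m-k$. The other claims in (ii) follow from (i) and $\sum_i\int P_i\dd F=m$.
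\end{proof}

\subsection{Proofs of Propositions \ref{prop:full}--\ref{prop:first}}

\begin{proof}[Proof of Proposition~\ref{prop:full}]
Each agent reports his type, and the principal believes every report until she audits it. She audits the $m$ highest reports and selects the $m$ highest estimates. She expects to learn nothing from any audit, so this is optimal at every history. If an agent's report is not among the $m$ highest, he loses. If it is, he is audited, and he wins only if his true type is among the $m$ highest. No lie is therefore profitable.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:value}]
Let $\varphi=\frac1n\sum_i\varphi_i$, which lies in $[(m-k)/n,m/n]$ by Lemma~\ref{lem:basic}. Let $S(t)=\sum_i\int_t^1P_i\dd F$ be the expected number of winners with a type above $t$, so that $V=\int_0^1S(t)\dd t$. Clearly $S(t)$ is at most the first term in \eqref{eq:c}. It is at most the second because $P_i\ge\varphi_i$. It is at most the third because $B_i\le\varphi_i$ and at most $\min\{N_t,k\}$ agents above $t$ are audited. Hence $V\le V^C$. Suppose that $V=V^C$. Then $\varphi$ attains the maximum in \eqref{eq:VC}, and $S=c_\varphi$ by continuity.

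\emph{Step 1: The third term in \eqref{eq:c} is the minimum on some open interval $I\subset(0,1)$.} This was observed by \citet[Section 3.3]{EK24}; we include an argument. Suppose not. All three terms are polynomials in $F(t)$, so the third is the minimum at only finitely many points. The first term is $m-O(F(t)^2)$ because $m<n$, so the second is strictly below the first for small $t>0$. If $\varphi=(m-k)/n$, the third term never exceeds the second, a contradiction. If $\varphi>(m-k)/n$, the left derivative of $\int c_\varphi$ with respect to $\varphi$ is $-n\int_KF(t)\dd t<0$, where $K$ is the set on which the second term is below the first. This contradicts the optimality of $\varphi$.

\emph{Step 2: Types in $I$ are revealed by the messages.} For each $t\in I$, the equality $S(t)=c_\varphi(t)$ forces exactly $\min\{N_t,k\}$ agents above $t$ to be audited, almost surely. Fix $i$ and $t<t'$ in $I$. Condition on the event that, among the other agents, $k-1$ have types above $t'$, one has a type in $(t,t')$, and the rest have types below $t$. This event has positive probability. On it, $i$ must be audited if $t_i>t'$, and he must not be audited if $t_i<t$. Given $s_i$ and this event, $a_i$ is independent of $t_i$. So, almost surely, $F_i(\cdot\mid s_i)$ does not put positive mass on both $[0,t)$ and $(t',1]$. Apply this to all rational $t<t'$ in $I$. Almost every posterior is then a point mass in $I$, or is supported on $[0,\inf I]$, or is supported on $[\sup I,1]$.

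\emph{Step 3: Contradiction.} By Step 2, almost surely $Y_j=t_j$ if $t_j\in I$, and otherwise $Y_j$ is on the same side of $I$ as $t_j$. An agent with a type $x\in I$ therefore wins exactly when he is among the $m$ highest. Let $Z_x$ be binomial with $n-1$ trials and success probability $1-F(x)$. Then $\frac1n\sum_iP_i(x)=\Prob(Z_x\le m-1)$ for almost every $x\in I$. Differentiating $S=c_\varphi$ on $I$ gives instead $\frac1n\sum_iP_i(x)=\Prob(Z_x\le k-1)+\varphi$. Thus $\Prob(k\le Z_x\le m-1)$, a polynomial in $F(x)$, equals $\varphi>0$ on an interval and hence everywhere. But it vanishes at $x=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:first}]
The remaining game has $n-m+k$ agents, $k$ objects and $k$ audits, so Proposition~\ref{prop:full} applies. As $n/m\to\infty$, the $k$-th highest remaining type tends to $1$ in probability. The total payoff is therefore $(m-k)\mu+k-o(k)$. A committed principal can use the same procedure, so $V^C$ is at least this large. Conversely,
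\[
c_\varphi(t)\le\mu\,[m-n\varphi F(t)]+(1-\mu)\,[k+n\varphi(1-F(t))].
\]
Since $\int_0^1F(t)\dd t=1-\mu$, integrating gives $V^C\le m\mu+k(1-\mu)$.
\end{proof}

\subsection{The shortlist profile is an equilibrium}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The principal reads any unused message of a shortlisted agent as ``withdraw'', and she keeps her prior about a silent agent after any message. She audits the applicants first. After a deviation of her own she follows an optimal continuation, which exists by backward induction.

By \eqref{eq:theta}, $\int_\theta^\mu(\mu-t)\dd F=v\omega$. An applicant therefore has downside $(v-v\omega)/(1-\omega)=v$ and upside $v/(1-\omega)$. A silent agent has upside and downside $v$. An agent who withdraws has upside $0$.

Under any continuation strategy, the principal's payoff is at most $m\mu+\E\sum_i(Y_i-\mu)^+$. Auditing agent $i$ raises the expectation of $(Y_i-\mu)^+$ by $G_i-(X_i-\mu)^+=\min\{G_i,L_i\}$. This equals $v$ for applicants and silent agents, and $0$ for agents who withdraw. The prescribed strategy gains $v$ with every remaining audit, so it maximizes the upper bound. It also attains the bound. Every agent whose final estimate exceeds $\mu$ has been audited, there are at most $k<m$ such agents, and at least $n-2k\ge m$ unaudited silent agents are available for the other objects.

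A shortlisted agent with $t\ge\mu$ wins for sure by applying. One with $t<\mu$ loses after either message. A silent agent's message has no effect. The profile is therefore an equilibrium. Each shortlisted agent contributes $v$ to the gain over $m\mu$. So does each audited silent agent, and the expected number of those is $k\omega$.
\end{proof}

\subsection{Unaudited winners are close to average}

If a random variable with values in $[0,1]$ has mean $z$, it is at least $z-\kappa$ with probability at least $\kappa$. This is trivial if $z<\kappa$. Otherwise, if $p$ denotes that probability, then $z\le p+(z-\kappa)$.

Let $\Res_i$ be the event that, among the agents other than $i$, at least $3m$ have $X_j\ge\nu$ and at least $3m$ have $G_j\ge v-\kappa$. It depends only on the messages of those agents. Each of the two counts is a sum of independent indicators with mean at least $(n-1)\kappa\ge m\sqrt r/2$. For $r\ge144$, the Chernoff bound gives
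\[
\Prob(\Res_i)\ge1-\zeta .
\]
With $y=m\sqrt r$ we have $n\le y^2$, and so $n\zeta\le2y^2e^{-y/16}$. For large $r$, therefore,
\begin{equation}\label{eq:zeta}
2n\zeta\le e^{-m\sqrt r/32}=O(1/\sqrt r).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:average}]
On $\Res_i$, more than $m$ unaudited agents other than $i$ have $X_j\ge\nu$. So $i$ loses if $Y_i<\nu$. It follows that $u_i(s,t)\le B_i(s)+\zeta$ whenever $t<\nu$, and that $B_i(s)\le\zeta$ whenever the posterior mean after $s$ is below $\nu$.

Almost every message as in (i) is optimal for some type $t<\nu$. Hence $\varphi_i\le P_i(t)=u_i(s,t)\le B_i(s)+\zeta$, which proves (i). If $X_i<\nu$ with positive probability, then (i) applies to some such message and gives $\varphi_i\le2\zeta$. This proves (ii). By (ii), $\E(X_i-\nu)^+=\kappa$ whenever $\varphi_i>2\zeta$. Using Lemma~\ref{lem:basic}(ii) and \eqref{eq:zeta},
\[
\E D=\sum_i\E\big[B_i(X_i-\nu)^+\big]\le\sum_i\varphi_i\,\E(X_i-\nu)^+\le m\kappa+2n\zeta=O(d/\sqrt r).\qedhere
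\]
\end{proof}

\subsection{At most $k$ agents are informative}

\begin{proof}[Proof of Lemma~\ref{lem:few}]
Call agent $i$ \emph{trusted} if $\varphi_i>2\zeta$, and \emph{informative} if $\E(X_i-\mu)^+>\delta$. Call him \emph{high} at a message profile if $X_i>\mu+\delta/2$. An informative agent is high with probability at least $\delta/2$. A trusted agent has $\E(X_i-\nu)^+=\kappa$. For large $r$ he is therefore not informative, and he is high with probability at most $2\kappa/\delta\le1/2$.

If at least $m$ agents are high, then at least $d$ high agents are unaudited. By Lemma~\ref{lem:basic}(iii), at least $d$ high agents then win unaudited, and $D\ge d\delta/2$. By Lemma~\ref{lem:average}(iii), this has probability $O(1/\sqrt r)$. The expected number of high agents is thus at most $2m$ for large $r$, since otherwise the Chernoff bound would make this probability at least $1-e^{-1/2}$. Because $1-p\ge4^{-p}$ for $p\in[0,1/2]$, the probability that no trusted agent is high is at least $16^{-m}$.

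Suppose that there are $k+1$ informative agents. By independence, the probability that all of them are high and no trusted agent is high is at least $(\delta/2)^{k+1}16^{-m}\ge(\delta/32)^m$. On this event some high agent is unaudited. By Lemma~\ref{lem:basic}(iii) and $d\ge1$, some high agent wins unaudited, and he is not trusted. But the probability that an agent who is not trusted wins unaudited is at most $2n\zeta\le e^{-m\sqrt r/32}$. This is a contradiction once $\sqrt r>32\ln(32/\delta)$.
\end{proof}

\subsection{Audited agents have a large downside}

\begin{proof}[Proof of Lemma~\ref{lem:downside}]
Call agent $i$ \emph{safe} if $L_i<v-\eta$, and let $M$ be the number of safe agents who are audited. Consider the following deviation, which the principal uses on the event $\Res_1$.

She runs her equilibrium audit strategy. The first $d$ times that it selects a safe agent $i$, she skips the audit. In its place she gives the strategy an independent draw $\tilde t_i$ from $F_i(\cdot\mid s_i)$. Let $K$ be the set of agents selected in this run, and let $J\subseteq K$ be those she skipped. Put $\tilde t_i=t_i$ for $i\in K\setminus J$. The messages, the set $K$ and the results $(\tilde t_i)_{i\in K}$ have the same joint distribution as in equilibrium. In particular, $|J|$ is distributed as $\min\{M,d\}$. Given the run, the types of the agents in $J$ and outside $K$ still follow their posteriors.

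She spends the saved audits on a set $J'$ of $|J|$ agents outside $K$ with $G_j\ge v-\kappa$. She assigns an object to every agent in $J$, and to every agent in $(K\setminus J)\cup J'$ whose type exceeds $\nu$. This takes at most $k+d=m$ objects. She assigns the rest to agents outside $K\cup J'$ with $X_j\ge\nu$. On $\Res_1$ there are enough agents for both purposes.

Measure payoffs net of $m\nu$. Each agent in $J'$ contributes at least $v-\kappa$ in expectation. Each $i\in J$ contributes
\[
X_i-\nu=\E[(\tilde t_i-\nu)^+\mid s_i]-\E[(\nu-\tilde t_i)^+\mid s_i]\ \ge\ \E[(\tilde t_i-\nu)^+\mid s_i]-(v-\eta),
\]
and whether $i\in J$ is determined before $\tilde t_i$ is drawn. The net payoff from the deviation on $\Res_1$ is therefore at least
\[
\E\Big[\1_{\Res_1}\Big(\sum_ia_i(t_i-\nu)^++(\eta-\kappa)\min\{M,d\}\Big)\Big],
\]
where the expectation refers to equilibrium play. The net equilibrium payoff on $\Res_1$ is at most $\E\big[\1_{\Res_1}\big(\sum_ia_i(t_i-\nu)^++D\big)\big]$. Hence
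\[
(\eta-\kappa)\,\E\big[\1_{\Res_1}\min\{M,d\}\big]\le\E D .
\]
Since $M\le k<m$, we have $M\le(m/d)\min\{M,d\}$. For large $r$ we also have $\kappa\le\eta/2$, so
\[
\E M\le\frac{2m}{\eta d}\,\E D+k\zeta=O(m/\sqrt r).\qedhere
\]
\end{proof}

\subsection{Above-average types are audited at a common rate}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
If type $t\ge\tau$ optimally sends $s$, then $P_i(\tau)\le P_i(t)=u_i(s,t)\le\varphi_i+A_i(s)$. This proves (i).

For (ii), fix a history $h$ at which $i$ is selected and whose messages are in $\Res_i$. Let $W_h(t)$ be the expected sum of $t_j-\nu$ over the winners $j\ne i$ when the result of the audit is $t$. The principal's continuation payoff, net of $m\nu$, is $W_h(t)+(t-\nu)w_h(t)$. Fix $t'<\nu$. We use two deviations.

After seeing $t'$, she can play as after $\tau$ and, whenever $i$ would win, replace him by an unaudited loser with $X_j\ge\nu$. Such a loser exists on $\Res_i$. Therefore
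\[
W_h(t')\ \ge\ W_h(t')+(t'-\nu)w_h(t')\ \ge\ W_h(\tau).
\]
After seeing $\tau$, she can play as after $t'$ and, whenever $i$ would lose, give him the object of the unaudited winner with the lowest $X_j$. There are at least $d$ unaudited winners, so this one has $X_j-\nu\le D/d$. Therefore
\[
W_h(\tau)+(\tau-\nu)w_h(\tau)\ \ge\ W_h(t')-\tfrac1d\,\E[D\mid h,\,t_i=t']+(\tau-\nu).
\]
Since $\tau-\nu\ge\eta$, the two inequalities give
\begin{equation}\label{eq:reject}
\eta\,\big(1-w_h(\tau)\big)\le\tfrac1d\,\E[D\mid h,\,t_i=t']\qquad\text{for all }t'<\nu .
\end{equation}

Suppose that $L_i\ge v/2$. Since $L_i\le\kappa+\Prob(t_i<\nu\mid s_i)$, we have $\Prob(t_i<\nu\mid s_i)\ge v/4$ for large $r$. Given $h$, the type $t_i$ has distribution $F_i(\cdot\mid s_i)$. Integrating \eqref{eq:reject} over $t'<\nu$ gives
\[
1-w_h(\tau)\le\frac{4}{v\eta d}\,\E[D\mid h].
\]
For almost every message $s$ with $L_i\ge v/2$, Lemma~\ref{lem:average}(i) and \eqref{eq:u} also give
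\[
A_i(s)-\beta_i\le A_i(s)+B_i(s)+\zeta-u_i(s,\tau)=\zeta+\E\big[a_i(1-w_h(\tau))\mid s_i=s\big].
\]
The right-hand side is nonnegative. We sum over the agents, add $\zeta$ for the complement of each $\Res_i$, and use $\sum_ia_i\le k$:
\[
\sum_i\E\big[(A_i-\beta_i)^+\1\{L_i\ge v/2\}\big]\le2n\zeta+\frac{4k}{v\eta d}\,\E D=O(m/\sqrt r).
\]
The other messages contribute at most $\sum_i\E[A_i\1\{L_i<v/2\}]$, which is $O(m/\sqrt r)$ by Lemma~\ref{lem:downside}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(ii)}

Since $\E|X_i-\mu|=2\E(X_i-\mu)^+$, the claim about the number of agents follows from Lemma~\ref{lem:few}. We prove the bound on $V$. Fix $\eta\in(0,\min\{\mu,1-\mu\})$ and put $\pi=F(\mu+\eta)-F(\mu-\eta)$. Take $\eta$ small enough that $\eta+2\pi<1/2$. Let $\tau$ and $\beta_i$ be as in Lemma~\ref{lem:flat}, and let $b=\sum_i\beta_i$.

\emph{Step 1: The payoff.} Since $(t-\nu)^+\le(t-\mu)^++\kappa$ and $m\nu+k\kappa\le m\mu$,
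\begin{equation}\label{eq:payoff}
V\le m\mu+\E D+\sum_i\E\big[A_i(t_i-\mu)^+\big]\le m\mu+vb+O(m/\sqrt r),
\end{equation}
by Lemmas~\ref{lem:average}(iii) and~\ref{lem:flat}(ii).

Define $z_i=(\beta_i-A_i(s_i))^+$. This is a function of $s_i$ with $0\le z_i\le\beta_i\le1$ and $\beta_i-z_i=\min\{A_i,\beta_i\}$. By Lemma~\ref{lem:flat}(i), $z_i=0$ almost surely on $\{t_i\ge\tau\}$. Because $\sum_i\E A_i\le k$,
\begin{equation}\label{eq:budget}
b\le k+\sum_i\E z_i .
\end{equation}

\emph{Step 2: A bound for every agent.} Let $\psi(t)=(\mu-t)^+-v$ and $\ell=\psi(\theta)>0$. The function $\psi$ is nonincreasing and has mean zero, and $\int_\theta^\mu\psi\dd F=0$ by \eqref{eq:theta}. Put $e_i=\E[A_i(v-L_i)^+]$. Lemma~\ref{lem:downside} gives $\sum_ie_i\le\eta k+O(m/\sqrt r)$. Since $\E[\psi(t_i)\mid s_i]=L_i-v$,
\[
\E[z_i\psi(t_i)]=\E\big[\min\{A_i,\beta_i\}(v-L_i)\big]\le e_i .
\]
The function $1-\psi/\ell$ is nonpositive below $\theta$ and nonnegative above it. Hence
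\begin{equation}\label{eq:any}
\E z_i\le\E\big[z_i\big(1-\psi(t_i)/\ell\big)\big]+\frac{e_i}{\ell}
\le\int_\theta^\tau\Big(1-\frac\psi\ell\Big)\dd F+\frac{e_i}{\ell}
\le\omega+\Big(1+\frac v\ell\Big)\pi+\frac{e_i}{\ell}.
\end{equation}

\emph{Step 3: A bound for uninformative agents.} Suppose that $\E(X_i-\mu)^+\le\eta^2$. Then
\[
\E[z_i(\mu-t_i)]=\E\big[\min\{A_i,\beta_i\}(X_i-\mu)\big]\le\beta_i\eta^2 .
\]
The left-hand side is at least $\eta\,\E[z_i\1\{t_i\le\mu-\eta\}]-\eta\beta_i\pi$, because $z_i$ vanishes on $\{t_i\ge\tau\}$. The types within $\eta$ of $\mu$ add at most $\beta_i\pi$ to $\E z_i$. Therefore
\begin{equation}\label{eq:uninf}
\E z_i\le\beta_i(\eta+2\pi).
\end{equation}

\emph{Step 4: Conclusion.} By Lemma~\ref{lem:few} with $\delta=\eta^2$, inequality \eqref{eq:uninf} applies to all but at most $k$ agents. We use \eqref{eq:any} for those agents. Then \eqref{eq:budget} becomes
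\[
(1-\eta-2\pi)\,b\le k(1+\omega)+k\Big[\Big(1+\frac v\ell\Big)\pi+\frac\eta\ell\Big]+O(m/\sqrt r).
\]
As $\eta\to0$ we have $\pi\to0$, while $\ell$, $v$ and $\omega$ depend only on $F$. Choose first $\eta$ small and then $C$ large. For $r\ge C$, inequality \eqref{eq:payoff} gives $V\le m\mu+kv(1+\omega)+\varepsilon m$. \qed

\subsection{Proof of Theorem \ref{thm:sym}}

The assumption on $n$ says that $r\ge Cm^2/d^2$. Hence $r\ge C$, $n\ge Cm$ and $m/\sqrt r\le d/\sqrt C$. The probability $\rho=\Prob(X_i>\mu)$ is the same for all agents. Let $Z$ be the number of agents with $X_i>\mu$, and let $\lambda=n\rho$. We suppose that $\rho>0$ and derive a contradiction for large $C$.

\emph{Step 1: $\lambda<100m$.} Suppose that $\lambda\ge100m\ge200$. Then $Z\ge m$ with probability at least $1/2$. On this event some agent with $X_i>\mu$ wins unaudited, by Lemma~\ref{lem:basic}(iii). So $\rho\sum_i\varphi_i\ge1/2$, and some agent $i$ has $\varphi_i\ge1/(2\lambda)$.

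With positive probability, $X_i\le\mu$ and $t_i\le\mu$. Such a type, sending such a message, has $Y_i\le\mu$ whether or not he is audited. He loses whenever at least $2m$ other agents have $X_j>\mu$. The number of those agents has mean at least $\lambda/2\ge4m$, so he wins with probability at most $e^{-\lambda/16}$. Lemma~\ref{lem:basic}(i) then gives $1/(2\lambda)\le e^{-\lambda/16}$, which is false for $\lambda\ge200$.

\emph{Step 2: $\lambda>d/2$.} Suppose that $\lambda\le d/2$, and fix $i$. By Markov's inequality, with probability at least $1/2$ fewer than $d$ other agents have $X_j>\mu$. In that case fewer than $d+k=m$ other agents have $Y_j>\mu$. A type $t>\mu$ who sends a message with $X_i>\mu$ then wins. Thus $P_i(t)\ge1/2$ for all $i$ and all $t>\mu$. This gives $m\ge n(1-F(\mu))/2$, which is false for large $C$.

\emph{Step 3: Contradiction.} By Lemma~\ref{lem:basic}(iii), at least $\min\{Z,d\}$ agents with $X_i>\mu$ are audited or win unaudited. Since $\min\{Z,d\}\ge d\,\big(1-(1-1/d)^Z\big)$, Step 2 gives
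\[
\sum_i\E\big[(A_i+B_i)\1\{X_i>\mu\}\big]\ge d\big(1-(1-\rho/d)^n\big)\ge d\big(1-e^{-\lambda/d}\big)>d/3 .
\]
Apply Lemma~\ref{lem:flat} with $\eta=(1-\mu)/2$. We have $A_i+B_i\le P_i(\tau)+(A_i-\beta_i)^+$. By Step 1 and Lemma~\ref{lem:basic}(ii), the same sum is at most
\[
\frac{100m}{n}\cdot\frac{m}{1-F(\tau)}+O(m/\sqrt r)=O(d/r)+O(m/\sqrt r)=O(d/\sqrt C).
\]
This is a contradiction for large $C$. Hence $\rho=0$, and since $\E X_i=\mu$, we have $X_i=\mu$ almost surely.

\emph{Step 4: The payoff.} At most $k<m$ estimates now exceed $\mu$, and at least $n-k\ge m$ estimates equal $\mu$. An audited agent therefore wins if his type is above $\mu$ and loses if it is below $\mu$. So $u_i(s,t)=B_i(s)+A_i(s)\1\{t>\mu\}$ for $t\ne\mu$.

Almost every message has posterior mean $\mu$ and no posterior mass at $\mu$, so it is sent by types on both sides of $\mu$. It must then maximize both $B_i$ and $A_i+B_i$. Hence $A_i(s_i)$ is almost surely constant, and
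\[
V=m\mu+\sum_i\E\big[A_i(t_i-\mu)^+\big]=m\mu+v\sum_i\E A_i\le m\mu+kv .
\]
The principal can secure $m\mu+kv$ by ignoring the messages and auditing $k$ fixed agents, so equality holds. \qed

\end{document}
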